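# How Much Can the $k$-support Norm Add to $\ell_1$? Limits for Gaussian Signals on Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

De Vazelhes et al. (2024) introduced IRKSN, an iterative regularization method built on the $k$-support norm, and showed by example that it recovers some sparse vectors on which $\ell_1$ methods fail. We determine how frequent such vectors can be. Fix any design matrix, any support of size $k$, and any sign pattern that basis pursuit fails to recover, and draw independent Gaussian magnitudes. We prove that IRKSN succeeds with probability at most $2/k$, even if an oracle chooses its stopping time and strong convexity parameter. We construct designs that attain $(2-o(1))/k$. For the $s$-support norm with $k/2\le s\le k$ and $k$ large, the best possible probability has order $(k-s+1)/k$. We also bound the cost of using the $k$-support norm. For a Gaussian signal on a uniformly random support, every $n\times d$ design with $k\le n\le c\min\{d,k^3\}$ leaves, with probability $0.99$, a relative $\ell_1$ or $\ell_2$ error of at least $ck/n$ at every iteration, even without noise. Suitable designs match both $k/n$ and $k^3$ up to a logarithmic factor.

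## Introduction

In sparse recovery, one estimates a vector $w^*\in\mathbb R^d$ with $k$ nonzero entries from a design $X\in\mathbb R^{n\times d}$ and observations $y^\delta$ with $\|y^\delta-Xw^*\|\le\delta$. The standard convex regularizer is the $\ell_1$ norm, which can fail when columns of $X$ are correlated.

De Vazelhes et al. (2024) proposed to complement it with IRKSN, an early-stopped method based on the $k$-support norm. They proved a sufficient condition for recovery and exhibited a signal that satisfies it but violates the usual $\ell_1$ condition. The size of the region where only IRKSN succeeds (the blue area of their Figure 1) remained unknown. They also left open what happens when the parameter $s$ of the norm differs from the sparsity $k$.

One could hope to enlarge that region with a weaker condition, a better stopping rule, or a more favorable design. We bound all three improvements at once for signals with Gaussian nonzero entries, the model used in their synthetic experiments.

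**Contributions.**

1. On any design and any signed support where basis pursuit fails, we prove that IRKSN recovers Gaussian magnitudes with probability at most $2/k$. The constant $2$ is optimal. For the $s$-support norm with $s\le k$ the bound is $O((k-s+1)/k)$, which is tight for $s\ge k/2$ and large $k$.
2. We show that if IRKSN recovers a standard Gaussian vector on a support with probability above $k^{-1/2}$, then basis pursuit recovers *every* vector on that support. This threshold is asymptotically exact.
3. For random supports and signs, with $k\le n\ll d$, we prove a lower bound on the error of every iterate, for every design and every $s$. Suitable designs satisfy an upper bound of the same form. For Gaussian entries, $s=k$ and $d\gg k^3$, exact recovery takes $k^3$ measurements up to a logarithmic factor.

| Reference | Designs | Conclusion for the $k$-support norm |
|---|---|---|
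| Richard et al. (2014); Chen and Banerjee (2015) | Random | Signal-dependent bounds on the sample size |
| Traonmilin and Gribonval (2018) | Non-injective | Some $k$-sparse vector is not recovered ($k\ge2$) |
| de Vazelhes et al. (2024) | Examples | Some vector missed by $\ell_1$ methods is recovered |
| **Theorem 5** (Gaussian magnitudes) | All | The gain over basis pursuit is at most $2/k$ |
| **Corollary 8** (Gaussian entries, random support) | All, $k\le n\le c\min\{d,k^3\}$ | The relative error is at least $ck/n$ with probability $0.99$ |

*Table 1: Results on sparse recovery with the $k$-support norm.*

## Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, and $\odot$ for the entrywise product. The columns of $X$ are $x_\ell$, and $\operatorname{row}(X)$ is its row space. The support of $w^*$ is $S$, with $|S|=k\ge2$ and complement $\bar S$. We set $\sigma=\operatorname{sgn}(w_S^*)$ and $w^*_{\min}=\min_{i\in S}|w_i^*|$.

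Basis pursuit *recovers* $w^*$ if $w^*$ is the unique minimizer of $\|w\|_1$ subject to $Xw=Xw^*$, and *fails* otherwise. The outcome depends only on $(X,S,\sigma)$. The relative error of an estimate is
$$\operatorname{err}(\hat w)=\max\left\{\frac{\|\hat w-w^*\|_1}{\|w^*\|_1},\ \frac{\|\hat w-w^*\|}{\|w^*\|}\right\}.$$

**Related works.** Argyriou, Foygel, and Srebro (2012) introduced the $k$-support norm for prediction and asked whether it could refine compressed sensing. Chatterjee, Chen, and Banerjee (2014) and Chen and Banerjee (2015) studied it on random designs through Gaussian widths. Richard, Obozinski, and Vert (2014) found, for Gaussian designs, that the advantage of a related matrix norm disappears for vectors. The smallest nonzero entry already appears in this line of upper bounds. The new part of our $k^3$ threshold is therefore its necessity on every design.

Traonmilin and Gribonval (2018) showed that the $k$-support norm cannot recover all $k$-sparse vectors, and Traonmilin, Gribonval, and Vaiter (2021) proved that $\ell_1$ is optimal for criteria based on restricted isometry. These worst-case results allow the $k$-support norm to succeed on most signals that $\ell_1$ misses. Average-case barriers for convex penalties are known asymptotically for Gaussian designs (Celentano and Montanari 2022) and right-rotationally invariant designs (Tan, Yang, and Rush 2026). Our bounds are non-asymptotic and allow a design built to favor the $k$-support norm.

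Several of our tools are borrowed. Definition 2 adapts the notion of accessibility of Schneider and Tardivel (2022). Bounding sections with the Brascamp–Lieb inequality is due to Ball (1989). Crossing arguments for log-concave densities are standard (see Fradelizi 1999). The averaging of a projection in Theorem 7(i) comes from the theory of widths (see Pinkus 1985).

**$s$-support Norm Regularization.**

**Definition 1** (Argyriou, Foygel, and Srebro 2012). For $s\in\{1,\dots,d\}$, the $s$-support norm $\|\cdot\|_s^{sp}$ is the dual of the norm $u\mapsto\max_{|I|=s}\|u_I\|$.

For $\alpha\in[0,1]$, let
$$F_s=\tfrac12(\|\cdot\|_s^{sp})^2,\qquad R_{s,\alpha}=(1-\alpha)F_s+\tfrac\alpha2\|\cdot\|^2 .$$
Our error bounds use the function
$$\Delta_s(w,\tau)=s\tau-\sum_{i=1}^d\min(|w_i|,\tau),\qquad \tau\ge0.$$
It is convex in $\tau$, vanishes at $0$, and tends to infinity. Let $\tau_s(w)$ be its largest zero. Then $\Delta_s(w,\tau)\le0$ exactly when $\tau\le\tau_s(w)$, and $\Delta_s(w,\cdot)_+$ is nondecreasing. For the true signal,
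$$\Delta_s(w^*,\tau)=\sum_{i\in S}(\tau-|w_i^*|)_+-(k-s)\tau,\qquad \tau_k(w^*)=w^*_{\min}.\tag{1}$$

## The Algorithm

IRKSN applies the accelerated dual gradient method of Matet et al. (2017) to $R_{k,\alpha}$, with $0<\alpha<1$. We allow any $s$ in place of $k$. Its primal iterates are obtained from dual iterates $\hat z_t\in\mathbb R^n$ by
$$\hat w_t=\operatorname{prox}_{\frac{1-\alpha}{\alpha}F_s}\big(-\alpha^{-1}X^\top\hat z_t\big).$$
Equivalently, $-X^\top\hat z_t\in\partial R_{s,\alpha}(\hat w_t)$. Our impossibility results use only this inclusion.

**Definition 2** (Reachable set).
$$\mathcal M_s(X)=\{w:\ \partial R_{s,\alpha}(w)\cap\operatorname{row}(X)\neq\emptyset\text{ for some }\alpha\in[0,1]\}.$$

This set contains every iterate, whatever the data, initialization, step size and $\alpha$. It also contains every minimizer of $\|Xw-y^\delta\|^2+\lambda R_{s,\alpha}(w)$ with $\lambda>0$. It is closed, since $\partial F_s$ is locally bounded with closed graph and $[0,1]$ is compact. Thus, if $w^*\notin\mathcal M_s(X)$, all these estimates stay a fixed positive distance from $w^*$.

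Conversely, on noiseless data IRKSN converges to
$$\bar w=\arg\min\{R_{s,\alpha}(w):Xw=Xw^*\}$$
by Theorem D.4. In particular, it recovers $w^*$ when $\partial R_{s,\alpha}(w^*)$ meets $\operatorname{row}(X)$.

## Main Results

### Assumptions

**Assumption 3** (Gaussian magnitudes). The design $X$, the support $S$ and the signs $\sigma$ are fixed. For $i\in S$, $w_i^*=\sigma_ib_i$, where the $b_i$ are independent copies of $|\mathcal N(0,1)|$.

**Assumption 4** (Random position). The design $X$ is fixed. The signal $w^*$ is obtained from a fixed vector with $k$ nonzero entries by a uniformly random permutation and independent uniform sign changes.

### Discussion on the Assumptions

Neither assumption restricts the correlations in $X$. Under Assumption 3, the design may be tailored to the support and signs, but not to the magnitudes. A standard Gaussian vector on a uniformly random support satisfies Assumption 3 conditionally on $(S,\sigma)$, and Assumption 4 conditionally on its sorted magnitudes.

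### The Gain over Basis Pursuit

**Theorem 5.** *Under Assumption 3, suppose that basis pursuit fails on $(S,\sigma)$. Then:*

*(i) $\mathbb P(w^*\in\mathcal M_k(X))\le 2/k$.*

*(ii) For each $s<k$, $\mathbb P(w^*\in\mathcal M_s(X))\le 50(k-s+1)/k$. For $s>k$, this probability is zero.*

*Proof.* See Appendix C.1 and C.2.

**Theorem 6.** *Fix $X$ and $S$, and let $w_S^*\sim\mathcal N(0,I_k)$. If basis pursuit fails on at least one vector with support contained in $S$, then*
$$\mathbb P(w^*\in\mathcal M_k(X))\le k^{-1/2}.$$

*Proof.* See Appendix C.3.

**Discussion.** Theorem 5(i) can be averaged over any law of $(X,S,\sigma)$ that is independent of the magnitudes. Running both methods and letting an oracle keep the better answer therefore raises the success probability of basis pursuit by at most $2/k$.

The bound $2/k$ also holds for the region between the two sufficient conditions compared by de Vazelhes et al. (Remark C.4). With $4/k$ in place of $2/k$, Theorem 5(i) extends to every nonincreasing log-concave density of magnitudes (Remark C.5).

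### Error Bounds

**Theorem 7.**

*(i) Let $0<\varepsilon<1$ and $k\le n\le\varepsilon d/2$. Under Assumption 4, with probability at least $1-\varepsilon$, all $s$ and all $\hat w\in\mathcal M_s(X)$ satisfy*
$$\operatorname{err}(\hat w)\ge\min\left\{\frac12,\ \frac{\Delta_s(w^*,\tau_-)_+}{\|w^*\|_1}\right\},\qquad \tau_-=\frac{\sqrt\varepsilon\,\|w^*\|}{14\sqrt n}.$$

*(ii) Let $n<d$ and $\kappa=C_0\sqrt{\log(ed/n)/n}$, with $C_0$ the absolute constant of Theorem D.3. If $8\kappa\sqrt k\le1$, there is an $n\times d$ design on which, for all $w^*$ with $k$ nonzero entries, all $s$ and all $\alpha\in(0,\frac12]$,*
$$\operatorname{err}(\bar w)\le\frac{\Delta_s(w^*,\tau_+)_+}{\|w^*\|_1},\qquad \tau_+=8\kappa\|w^*\|.$$

*Proof.* See Appendix C.4.

**Corollary 8.** *Let $S$ be uniformly random and $w_S^*\sim\mathcal N(0,I_k)$. Fix $s\le k$, and put $m=k-s+1$ and $L=\log(ed/n)$. For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon$, such that each of the following holds with probability at least $1-\varepsilon$.*

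*(i) On any fixed design with $k\le n\le c_\varepsilon\min\{d,k^3/m^2\}$, every $\hat w\in\mathcal M_s(X)$ has $\operatorname{err}(\hat w)\ge c_\varepsilon k/n$.*

*(ii) If $C_\varepsilon kL\le n<d$ and $\alpha\in(0,\frac12]$, the design of Theorem 7(ii) gives $\operatorname{err}(\bar w)\le C_\varepsilon kL/n$. If also $n\ge C_\varepsilon Lk^3/m^2$, it gives $\bar w=w^*$.*

*Proof.* See Appendix C.5.

**Discussion.** Basis pursuit is exact with $O(k\log(ed/k))$ well-chosen measurements (Foucart and Rauhut 2013). The cubic cost at $s=k$ comes from the smallest entry. By (1), the lower bound vanishes only when $n$ is at least of order $\|w^*\|^2/(w^*_{\min})^2$. For Gaussian entries, $\|w^*\|^2$ has order $k$ and $w^*_{\min}$ has order $1/k$.

For these signals, setting $s$ to the true sparsity is thus a poor choice. At $s=\lceil k/2\rceil$, order $kL$ measurements suffice, and for large $k$ some designs give a constant gain over basis pursuit (Proposition 9).

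## Illustrating Example

A single extra column is enough to attain our bounds. Let $X=[\,I_k\ \ c\,]\in\mathbb R^{k\times(k+1)}$ and $S=\{1,\dots,k\}$. The kernel is spanned by $(c,-1)$, so by Lemma B.1 basis pursuit fails exactly when $|\langle c,\sigma\rangle|\ge1$.

The row space consists of the vectors $(\lambda,\langle c,\lambda\rangle)$. By formula (4) in Appendix B, it meets $\partial R_{s,\alpha}(w^*)$ for all small $\alpha>0$ whenever
$$\Big|\sum_{i\in S}c_i\sigma_i\max(|w_i^*|,\tau)\Big|<\tau,\qquad\tau=\tau_s(w^*).\tag{2}$$
So (2) implies recovery by IRKSN. For $s=k$ it reads $|\langle c,w_S^*\rangle|<w^*_{\min}$, which is the sufficient condition of de Vazelhes et al. on this design.

**Proposition 9.** *On each design below, basis pursuit fails for $\sigma=(1,\dots,1)$. In (i) and (ii), $w^*$ follows Assumption 3 with these signs.*

*(i) Let $s=k$ and $c=(1+2\nu,-\nu,0,\dots,0)$ with $\nu=k^{-1/2}$. Then (2) has probability $(2-o(1))/k$ as $k\to\infty$.*

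*(ii) Let $k$ exceed an absolute constant, let $k/2\le s<k$, and let $c=(1+\nu+\nu^2,-\nu,0,\dots,0)$ with $\nu=\nu(k,s)>0$ small enough. Then (2) has probability at least $(k-s+1)/(20k)$.*

*(iii) Let $s=k$, $c=(1/k,\dots,1/k)$ and $w_S^*\sim\mathcal N(0,I_k)$. Then (2) has probability $(1-o(1))k^{-1/2}$ as $k\to\infty$.*

*Proof.* See Appendix C.6.

In (i), the extra column is nearly a copy of a relevant one. The largest possible gain is therefore reached, to first order, on a strongly correlated design and under the original sufficient condition.

## Conclusion

For Gaussian magnitudes, the largest gain of the $k$-support norm over basis pursuit, over all designs and signed supports, is $(2-o(1))/k$. On random supports with $d\gg k^3$, the norm needs a cubic number of measurements. Lowering $s$ relaxes both limits.

These results do not concern prediction or support F1 scores at low signal-to-noise ratio. They also do not cover designs that depend on the magnitudes of the signal, such as the fMRI model of de Vazelhes et al. We leave open the logarithmic gap in Corollary 8, and the best constant in Theorem 5(i) after averaging over uniform signs.

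## Appendix A. Notations and definitions

Let $p(x)=\sqrt{2/\pi}\,e^{-x^2/2}$, $x\ge0$, be the density of $|\mathcal N(0,1)|$. Let $H$ be its distribution function and $\bar H=1-H$. Conditionally on $b_i\ge t$, the excess $b_i-t$ has density
$$q_t(x)=q_t(0)\,e^{-tx-x^2/2}\,\mathbf 1_{x\ge0},\qquad q_t(0)=p(t)/\bar H(t).$$
We also set $\tilde q_t(x)=\frac12q_t(|x|-t)$.

For a density $q$ and $c\in\mathbb R^r\setminus\{0\}$, define
$$f_{q,c}(z)=\frac1{\|c\|}\int_{\langle c,x\rangle=z}\ \prod_{i=1}^rq(x_i)\,dx,$$
where $dx$ is Lebesgue measure on the hyperplane. This is an everywhere-defined density of $\sum_ic_iY_i$, for independent $Y_i$ with density $q$.

## Appendix B. Recall on the conditions of recovery

Both lemmas are standard. We include proofs in our notation.

**Lemma B.1.** *Basis pursuit fails on $(S,\sigma)$ if and only if some $h\in\ker X\setminus\{0\}$ satisfies $\langle\sigma,h_S\rangle\ge\|h_{\bar S}\|_1$. Any such $h$ has $h_S\ne0$.*

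*Proof.* For small $t>0$, $\|w^*-th\|_1=\|w^*\|_1-t\langle\sigma,h_S\rangle+t\|h_{\bar S}\|_1$. The equivalence follows by convexity. If $h_S=0$, the inequality forces $h=0$. ∎

**Lemma B.2.** *Let $\tau=\tau_s(w)$. Then $u\in\partial F_s(w)$ if and only if*
$$u_i=\operatorname{sgn}(w_i)\max(|w_i|,\tau)\ \text{ when }w_i\ne0,\qquad|u_i|\le\tau\ \text{ when }w_i=0.\tag{3}$$

*Proof.* The conjugate is $F_s^*(u)=\frac12\max_\theta\sum_i\theta_iu_i^2$, over $\theta\in[0,1]^d$ with $\sum_i\theta_i=s$. Hence $u\in\partial F_s(w)$, which is equivalent to $w\in\partial F_s^*(u)$, holds exactly when $w=\theta\odot u$ for a maximizing $\theta$.

Let $t$ be the $s$-th largest of the $|u_i|$. The maximizers have $\theta_i=1$ where $|u_i|>t$, and $\theta_i=0$ where $|u_i|<t$. This gives (3) with $t$ in place of $\tau$. It also gives $\min(|w_i|,t)=\theta_it$, so $\Delta_s(w,t)=0$.

If $t=0$, then $w$ has fewer than $s$ nonzero entries, so $\tau=0$. If $0<t<\tau$, then $\Delta_s(w,\cdot)$ vanishes on $[0,\tau]$ by convexity. Every nonzero $|w_i|$ is then at least $\tau$, and (3) holds with $\tau$ too.

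Conversely, if (3) holds and $\tau>0$, then $\theta_i=\min(1,|w_i|/\tau)$ is a maximizer with $w=\theta\odot u$. If $\tau=0$, then (3) describes a single point, and $\partial F_s(w)$ is nonempty. ∎

It follows that every $g\in\partial R_{s,\alpha}(w)$ satisfies $\|g-w\|_\infty\le\tau_s(w)$. With $b_i=|w_i^*|$ and $\tau=\tau_s(w^*)$, the set $\partial R_{s,\alpha}(w^*)$ is described by
$$\sigma_ig_i=\tau+(b_i-\tau)_+-\alpha(\tau-b_i)_+\quad(i\in S),\qquad\|g_{\bar S}\|_\infty\le(1-\alpha)\tau.\tag{4}$$
For $s=k$ this gives $g_S=w^*_S$. Since $\operatorname{row}(X)\perp\ker X$,
$$w^*\in\mathcal M_k(X)\ \Longrightarrow\ |\langle h_S,w_S^*\rangle|\le w^*_{\min}\|h_{\bar S}\|_1\quad\text{for all }h\in\ker X.\tag{5}$$

## Appendix C. Proofs of the main results

### C.1 Proof of Theorem 5(i)

Take $h$ from Lemma B.1, and set $c=\sigma\odot h_S\neq0$ and $\Sigma=\sum_ic_i\ge\|h_{\bar S}\|_1$. By (5), $w^*\in\mathcal M_k(X)$ implies $|\langle c,b\rangle|\le\Sigma\min_ib_i$. The claim follows from Lemma C.1. ∎

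**Lemma C.1.** *If $c\in\mathbb R^k\setminus\{0\}$ and $\Sigma=\sum_ic_i\ge0$, then $\mathbb P(|\langle c,b\rangle|\le\Sigma\min_ib_i)\le2/k$.*

*Proof.* If $\Sigma=0$, the probability is zero. Otherwise rescale so that $\Sigma=1$. On the hyperplane $\langle c,b\rangle=y$, the event says that $b_i\ge|y|$ for all $i$. Substitute $b_i=|y|+x_i$, so that $\langle c,x\rangle=y-|y|\le0$. By Lemma C.2(b),
$$\mathbb P\big(|\langle c,b\rangle|\le\min_ib_i\big)=\int_{\mathbb R}\bar H(|y|)^k\,f_{q_{|y|},c}(y-|y|)\,dy\le2\int_0^\infty\bar H(t)^{k-1}p(t)\,dt=\frac2k.\qquad∎$$

**Lemma C.2.** *Let $t\ge0$ and $c\in\mathbb R^r\setminus\{0\}$.*

*(a) For all $z$, $f_{q_t,c}(z)\le q_t(0)/\|c\|$ and $f_{\tilde q_t,c}(z)\le q_t(0)/(2\|c\|)$.*

*(b) If $\sum_ic_i>0$, then $f_{q_t,c}(z)\le q_t(0)/\sum_ic_i$ for all $z\le0$.*

*Proof of (a).* Let $q$ be $q_t$ or $\tilde q_t$, let $M=\max q$, and put $\phi=q/M$. For $0<a\le1$,
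$$\int_0^\infty e^{-(tx+x^2/2)/a}dx=\sqrt a\int_0^\infty e^{-tx/\sqrt a-x^2/2}dx\le\sqrt a\int_0^\infty e^{-tx-x^2/2}dx.$$
So in both cases $\int\phi^{1/a}\le\sqrt a/M$.

We must show $f_{q,c}\le M/\|c\|$. This is immediate if $c$ has only one nonzero entry. Otherwise let $\Pi$ be the orthogonal projection onto $E=c^\perp$, and set
$$a_i=\|\Pi e_i\|^2\in(0,1],\qquad v_i=\Pi e_i/\sqrt{a_i}.$$
Then $\sum_ia_iv_iv_i^\top=\Pi$ and $\sum_ia_i=r-1$. For any $x^0$ with $\langle c,x^0\rangle=z$, Theorem D.1 gives
$$\|c\|f_{q,c}(z)=M^r\int_E\prod_i\phi\big(x_i^0+\sqrt{a_i}\langle x,v_i\rangle\big)dx\le M^r\prod_i\Big(a_i^{-1/2}\int\phi^{1/a_i}\Big)^{a_i}\le M.$$

*Proof of (b).* Rescale so that $\sum_ic_i=1$. If $\|c\|\ge1$, part (a) applies. Suppose $\|c\|<1$, and write $f=f_{q_t,c}$.

On the hyperplane $\langle c,x\rangle=y$ we have $\|x\|^2=y^2/\|c\|^2+\|x'\|^2$, where $x'$ is the component of $x$ orthogonal to $c$. Hence $f(y)e^{y^2/(2\|c\|^2)}$ is proportional to a marginal of the log-concave function
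$$e^{-\|x'\|^2/2-t\sum_ix_i}\,\mathbf 1_{x\ge0}.$$
It is log-concave by Theorem D.2. Since $\|c\|<1$, so is $f(y)e^{y^2/2}$.

Therefore $y\mapsto f(y+z)/q_t(y)$ is log-concave on $[0,\infty)$. Because $\sum_ic_i=1$, the densities $f$ and $q_t$ have the same mean. As $z\le0$, the mean of $f(\cdot+z)$ is at least that of $q_t$. Lemma C.3 gives $f(z)\le q_t(0)$. ∎

**Lemma C.3.** *Let $f,q$ be probability densities on $\mathbb R$ with finite means, where $q$ is positive exactly on $[0,\infty)$. If $f/q$ is log-concave on $[0,\infty)$ and the mean of $f$ is at least that of $q$, then $f(0)\le q(0)$.*

*Proof.* Put $\rho=f/q$ and suppose $\rho(0)>1$. The set $\{\rho>1\}$ is an interval containing $0$. Its right endpoint $x_0$ is finite, since otherwise $\int f>1$. Thus $(x-x_0)(f(x)-q(x))\le0$ on all of $\mathbb R$.

The integral of this function is the difference of the means, which is nonnegative. So $f=q$ almost everywhere. Choose $x>0$ with $\rho(x)=\rho(2x)=1$. Log-concavity gives $1=\rho(x)^2\ge\rho(0)\rho(2x)>1$, a contradiction. ∎

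**Remark C.4.** The $\ell_1$ condition used by de Vazelhes et al. is that $X_S$ is injective and $|\langle X_S^\dagger x_\ell,\sigma\rangle|<1$ for all $\ell\notin S$. Suppose it fails. If $X_S$ is not injective, their minimum-norm assumption puts $w_S^*$ in a proper subspace, an event of probability zero. Otherwise some $c=\pm\sigma\odot X_S^\dagger x_\ell$ has $\sum_ic_i\ge1$, while their IRKSN condition requires $|\langle c,b\rangle|<\min_ib_i$. By Lemma C.1, this has probability at most $2/k$.

**Remark C.5.** Let $p$ be any nonincreasing log-concave density on $[0,\infty)$. Its excess density $q_t$ is log-concave and bounded by $q_t(0)$, so its mean satisfies $\mu_t\ge1/(2q_t(0))$. For $\sum_ic_i=1$ and $z\le0$, apply Lemma C.3 with the exponential density of mean $\mu_t$. This gives $f_{q_t,c}(z)\le1/\mu_t\le2q_t(0)$. The proof of Lemma C.1 then yields $4/k$.

### C.2 Proof of Theorem 5(ii)

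Take $h,c,\Sigma$ as in C.1. If $s>k$, then $\tau_s(w^*)=0$ and (4) forces $g=w^*$. Reachability then implies $\langle c,b\rangle=0$, which has probability zero.

Now let $j=k-s\ge1$, and rescale $h$ so that $\max(\Sigma,\|c\|)=1$. Index $S$ by $1,\dots,k$, and put
$$\tau=\tau_s(w^*),\qquad T=\{i:b_i>\tau\},\qquad\beta=\mathbb P(b_1\le\tau),$$
$$Z=\sum_{i\in T}c_i(b_i-\tau),\qquad W=\sum_ic_i(1-b_i/\tau)_+ .$$
By (4), reachability implies $|\tau\Sigma+Z-\alpha\tau W|\le(1-\alpha)\tau\Sigma$ for some $\alpha\in[0,1]$. If $|W|\le1$, this forces
$$Z\in J:=[-(1+\Sigma)\tau,\ (1-\Sigma)\tau].$$

*Step 1: a good event.* For an exchangeable random vector $\zeta\in[0,1]^k$, we have $0\le\mathbb E\zeta_1\zeta_2\le\mathbb E\zeta_1^2$. Hence
$$\mathbb E\langle c,\zeta\rangle^2=(\mathbb E\zeta_1^2-\mathbb E\zeta_1\zeta_2)\|c\|^2+(\mathbb E\zeta_1\zeta_2)\Sigma^2\le\mathbb E\zeta_1 .$$
Apply this with $\zeta_i=(1-b_i/\tau)_+$ and with $\zeta_i=\mathbf 1_{i\notin T}$. Note also that $\mathbb E\sum_{i\notin T}c_i^2\le\beta$. Markov's inequality gives
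$$\mathbb P(|W|>1)\le\beta,\qquad\mathbb P\Big(\sum_{i\notin T}c_i>\tfrac12\Big)\le4\beta,\qquad\mathbb P\Big(\sum_{i\notin T}c_i^2>\tfrac34\Big)\le\tfrac43\beta.$$
If $\Sigma=1$, let $\mathcal G=\{|W|\le1,\ \sum_{i\in T}c_i\ge\frac12\}$. Otherwise $\|c\|=1$, and we let $\mathcal G=\{|W|\le1,\ \|c_T\|\ge\frac12\}$. In both cases $\mathbb P(\mathcal G)\ge1-5\beta$.

*Step 2: conditioning.* By (1), $\tau=\sum_{i\notin T}b_i/(s-|T|)$. A given set with fewer than $s$ elements equals $T$ exactly when the entries outside it are at most this value and the entries inside it exceed this value. So, conditionally on $T$ and $(b_i)_{i\notin T}$, the excesses $(b_i-\tau)_{i\in T}$ are independent with density $q_\tau$. This conditioning determines $\tau$, $W$ and $\mathcal G$.

On $\mathcal G$, the conditional density of $Z$ is at most $2q_\tau(0)$ on $J$. This follows from Lemma C.2(b) when $\Sigma=1$, since then $J\subset(-\infty,0]$, and from Lemma C.2(a) otherwise. The interval $J$ has length $2\tau$, and $\tau p(\tau)\le H(\tau)$. Therefore
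$$\mathbb P(w^*\in\mathcal M_s(X))\le5\beta+\mathbb E\min\Big\{1,\frac{4H(\tau)}{1-H(\tau)}\Big\}\le5\beta+5\,\mathbb EH(\tau).$$

*Step 3: the size of $\tau$.* For fixed $t>0$, let $\xi_i=(1-b_i/t)_+\in[0,1]$. Concavity of $H$ gives $\mathbb E\xi_i=t^{-1}\int_0^tH\ge H(t)/2$. Thus
$$\mathbb Ee^{-\xi_i}\le1-(1-e^{-1})\mathbb E\xi_i\le e^{-0.3H(t)}.$$
A sum of $r$ of these variables is therefore at most $j$ with probability at most $e^{j-0.3rH(t)}$. By (1), $\tau\ge t$ exactly when $\sum_i\xi_i\le j$. Hence
$$\mathbb EH(\tau)\le\int_0^\infty\min\{1,e^{j-0.3kx}\}\,dx=\frac{j+1}{0.3k}.$$
Conditioning on $b_1=t$, and using that $H(b_1)$ is uniform, gives $\beta\le(j+1)/(0.3(k-1))$ in the same way. Since $\frac1{k-1}+\frac1k\le\frac3k$, the total is at most $50(j+1)/k$. ∎

### C.3 Proof of Theorem 6

Apply Lemma B.1 to the vector on which basis pursuit fails. It yields $h\in\ker X$ with $h_S\ne0$ and $\|h_{\bar S}\|_1\le\|h_S\|_1$. If $h_{\bar S}=0$, the inequality in (5) has probability zero.

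Otherwise put $c=h_S/\|h_{\bar S}\|_1$, so that $\|c\|\ge k^{-1/2}$. Slice along $\langle c,w_S^*\rangle=y$ and use Lemma C.2(a):
$$\mathbb P\big(|\langle c,w_S^*\rangle|\le w^*_{\min}\big)=\int_{\mathbb R}\bar H(|y|)^kf_{\tilde q_{|y|},c}(y)\,dy\le\frac1{\|c\|}\int_0^\infty\bar H(t)^{k-1}p(t)\,dt=\frac1{k\|c\|}\le\frac1{\sqrt k}.$$
The theorem follows from (5). ∎

### C.4 Proof of Theorem 7

Write $w=w^*$.

**Proof of (i).** Let $P$ be the orthogonal projection onto $\operatorname{row}(X)$. Since $\mathbb Eww^\top=\|w\|^2I/d$, Markov's inequality shows that, with probability at least $1-\varepsilon$,
$$\|Pw\|^2\le\frac n{\varepsilon d}\|w\|^2\le\frac12\|w\|^2.$$
On this event, $h=w-Pw\in\ker X$ satisfies
$$\|h\|\ge\|w\|/\sqrt2,\qquad\|h\|_1\le\sqrt k\|w\|+\sqrt d\|Pw\|\le2\sqrt{n/\varepsilon}\,\|w\|.$$

Let $\hat w\in\mathcal M_s(X)$. We may assume $\|\hat w-w\|\le\|w\|/2$. Put $\tau=\tau_s(\hat w)$. By Lemma B.2, some $g\in\operatorname{row}(X)$ has $\|g-\hat w\|_\infty\le\tau$. Since $\langle g,h\rangle=0$ and $\langle w,h\rangle=\|h\|^2$,
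$$\tau\|h\|_1\ge\langle\hat w,h\rangle\ge\|h\|\big(\|h\|-\tfrac12\|w\|\big)\ge\Big(\frac12-\frac1{2\sqrt2}\Big)\|w\|^2\ge\frac{\|w\|^2}7.$$
Thus $\tau\ge\tau_-$. Finally, $\Delta_s(\cdot,\tau)$ is $1$-Lipschitz for the $\ell_1$ norm and vanishes at $\hat w$. Therefore
$$\|\hat w-w\|_1\ge\Delta_s(w,\tau)_+\ge\Delta_s(w,\tau_-)_+ .$$

**Proof of (ii).** Take $X$ from Theorem D.3, and set
$$h=\bar w-w\in\ker X,\qquad\tau=\max\{\tau_+,\tau_s(w)\},\qquad D=\Delta_s(w,\tau)=\Delta_s(w,\tau_+)_+ .$$
Define $u_i=\sigma_i\max(|w_i|,\tau)$ on $S$, and $u_i=\tau\operatorname{sgn}(h_i)$ on $\bar S$. Then $2F_s^*(u)\le s\tau^2+\sum_{i\in S}(w_i^2-\tau^2)_+$. Fenchel's inequality gives
$$F_s(w+h)\ge G(\tau)+\langle u_S,h_S\rangle+\tau\|h_{\bar S}\|_1,$$
where
$$G(t)=\sum_{i\in S}\Big[|w_i|\max(|w_i|,t)-\tfrac12(w_i^2-t^2)_+\Big]-\frac{st^2}2.$$
If $h$ is replaced by $0$ and $\tau$ by $\tau_s(w)$, both inequalities are equalities, by Lemma B.2 and its proof. So $G(\tau_s(w))=F_s(w)$. Moreover $G'=-\Delta_s(w,\cdot)$, and convexity of $\Delta_s(w,\cdot)$ gives $F_s(w)-G(\tau)\le\tau D/2$.

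Since $R_{s,\alpha}(w+h)\le R_{s,\alpha}(w)$ and $\alpha\le\frac12$, we have $F_s(w+h)-F_s(w)\le\|w\|\|h\|$. Combine these bounds with $\|u_S\|\le\|w\|+\tau\sqrt k$ and $\|h_S\|_1\le\sqrt k\|h\|$:
$$\tau\|h\|_1\le\frac{\tau D}2+2\big(\|w\|+\tau\sqrt k\big)\|h\|\le\frac{\tau D}2+\frac\tau2\|h\|_1 .$$
The last step uses $\|h\|\le\kappa\|h\|_1$, $8\kappa\|w\|\le\tau$ and $8\kappa\sqrt k\le1$. Hence $\|h\|_1\le D$. The relative $\ell_2$ error is no larger than the relative $\ell_1$ error, because $\|h\|/\|w\|\le\kappa\sqrt k\,\|h\|_1/\|w\|_1$. ∎

### C.5 Proof of Corollary 8

By the law of large numbers, there is $A=A(\varepsilon)\ge1$ such that, for every $k$, with probability at least $1-\varepsilon/3$,
$$k/A\le\|w^*\|_1\le\sqrt k\|w^*\|\le Ak.$$
We intersect all events below with this one.

**Proof of (i).** Condition on the sorted magnitudes and apply Theorem 7(i) with $\varepsilon/3$. Its threshold $\tau_-$ is at least
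$$t:=\gamma\sqrt{k/n}\le1,\qquad\gamma=\frac{\sqrt{\varepsilon/3}}{14A}.$$
The count $N=\#\{i\in S:|w_i^*|\le t/2\}$ is binomial, with mean $\mu\ge kt/3\ge\gamma m/(3\sqrt{c_\varepsilon})$. For $c_\varepsilon$ small enough, $\mu\ge\max\{8m,12/\varepsilon\}$. Chebyshev's inequality then gives $N\ge\mu/2$ with probability at least $1-\varepsilon/3$. By (1),
$$\Delta_s(w^*,t)\ge t\Big(\frac N2-m\Big)\ge\frac{t\mu}8\ge\frac{\gamma^2k^2}{24n}\ge\frac{\gamma^2}{24A}\cdot\frac kn\,\|w^*\|_1 .$$
It remains to take $c_\varepsilon\le\gamma^2/(24A)$.

**Proof of (ii).** We have $\tau_+\le t':=8\kappa A\sqrt k$. The count $N'=\#\{i\in S:|w_i^*|<t'\}$ has mean at most $kt'$. So $N'\le3kt'/\varepsilon$ with probability at least $1-\varepsilon/3$. By (1) and Theorem 7(ii),
$$\operatorname{err}(\bar w)\le\frac{At'}k\,(N'-m+1)_+\le\frac{3At'^2}\varepsilon\le C_\varepsilon\frac{kL}n.$$
If $n\ge C_\varepsilon Lk^3/m^2$ with $C_\varepsilon$ large enough, then $3kt'/\varepsilon<m$. In that case $N'\le m-1$, and the error is zero. ∎

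### C.6 Proof of Proposition 9

Each $c$ has $\sum_ic_i\ge1$, so basis pursuit fails on positive signs. Theorems 5 and 6 supply the upper bounds in (i) and (iii). We prove the lower bounds.

**Proof of (i).** Fix $\eta\in(0,1)$ and let $\rho=\min\{\nu\eta/4,b_3,\dots,b_k\}$. Consider the event
$$\eta\le b_2\le1/\eta,\qquad|(1+2\nu)b_1-\nu b_2|<\rho.$$
On it, $\nu\eta/4\le b_1\le2\nu/\eta$. Hence $\rho\le\min_ib_i$ and (2) holds. Integrating over $b_1$ first, its probability is at least
$$\mathbb P(\eta\le b_2\le1/\eta)\ \frac{2p(2\nu/\eta)}{1+2\nu}\ \mathbb E\rho .$$
Now $k\,\mathbb E\rho=\int_0^{\eta\sqrt k/4}\bar H(u/k)^{k-2}du$, and the integrand tends to $e^{-p(0)u}$. Fatou's lemma gives $\liminf_kk\,\mathbb E\rho\ge1/p(0)$. Let $k\to\infty$ and then $\eta\to0$.

**Proof of (ii).** When $b_1\le\tau<b_2$, the sum in (2) equals $\tau-\nu(b_2-\tau)+\nu^2\tau$. This lies in $(-\tau,\tau)$ for small $\nu$. Let $T=\{i:b_i>\tau\}$. By Fatou's lemma and exchangeability, the lower limit of the probability of (2) as $\nu\to0$ is at least
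$$\mathbb P(b_1\le\tau<b_2)=\frac{\mathbb E\big[(k-|T|)\,|T|\big]}{k(k-1)}.$$
Since $s\tau=\sum_i\min(b_i,\tau)$ and $s<k$, we have $|T|<s$ and $\tau\le\frac2k\sum_ib_i$. In particular $k-|T|\ge k-s+1$.

Moreover $2\mathbb Eb_1<1.6$ and $\bar H(1.6)>0.1$. By the law of large numbers, $|T|\ge k/10$ with probability at least $3/4$ for large $k$, uniformly in $s$. The displayed probability therefore exceeds $(k-s+1)/(20k)$.

**Proof of (iii).** The average $Y=\langle c,w_S^*\rangle\sim\mathcal N(0,1/k)$ is independent of the centered entries $z_i=w_i^*-Y$. Let $N_k(u)$ count the $z_i$ lying between $0$ and $-2u/k$. Conditioning on $Y=u/k$ gives
$$\sqrt k\ \mathbb P(|Y|<w^*_{\min})=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-u^2/(2k)}\,\mathbb P(N_k(u)=0)\,du.$$
For fixed $r$, the covariance of the Gaussian vector $(z_1,\dots,z_r)$ tends to $I_r$. So the $r$-th factorial moment of $N_k(u)$ tends to $(2|u|/\sqrt{2\pi})^r$. By the method of moments, $N_k(u)$ converges in law to a Poisson variable, and $\mathbb P(N_k(u)=0)\to e^{-2|u|/\sqrt{2\pi}}$. This limit integrates to $\sqrt{2\pi}$. By Fatou's lemma, the lower limit of the displayed expression is at least $1$. ∎

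## Appendix D. Useful Results

**Theorem D.1** (Brascamp and Lieb 1976; Ball 1989). *Let $v_i$ be unit vectors in a Euclidean space $E$, and let $a_i>0$ satisfy $\sum_ia_iv_iv_i^\top=I_E$. For integrable $f_i:\mathbb R\to[0,\infty)$,*
$$\int_E\prod_if_i(\langle x,v_i\rangle)^{a_i}dx\le\prod_i\Big(\int_{\mathbb R} f_i\Big)^{a_i}.$$

**Theorem D.2** (Prékopa 1973). *If $\psi(y,x)$ is log-concave, then so is $y\mapsto\int\psi(y,x)\,dx$.*

**Theorem D.3** (Kashin 1977; Garnaev and Gluskin 1984). *There is an absolute constant $C_0$ such that, for all $1\le n<d$, some $X\in\mathbb R^{n\times d}$ satisfies $\|h\|\le C_0\sqrt{\log(ed/n)/n}\,\|h\|_1$ for every $h\in\ker X$.*

**Theorem D.4** (Matet et al. 2017, Theorem 4.2). *Let $R$ be real-valued and strongly convex, and let $\bar w$ minimize $R$ subject to $Xw=Xw^*$. There are constants $a,b$, independent of $t$ and $\delta$, with the following property. If $\|y^\delta-Xw^*\|\le\delta\le1$, the accelerated dual gradient method started at zero satisfies $\|\hat w_t-\bar w\|\le at\delta+b/t$ for all $t\ge2$.*
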